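# One Coupling for Every Block: Recycled Coins, Temperature Sensitivity, and Markov Targets in Draft–Verify Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

A draft can be coupled to its target maximally on each token, or maximally on each prefix. We ask whether a single coupling can be nearly maximal on *every block* of consecutive positions, whatever its length and location. At the token level, we show that speculative decoding with a recycled uniform variable leaves every block unchanged with the largest possible probability, for arbitrary autoregressive models (Theorem 3.1). For independent tokens, it alters each block with probability at most 4 times the block's total-variation distance, and at most 2 times in the i.i.d. case (Theorem 3.2). For temperature-scaled drafts we obtain a square-root law and an exact limiting profile, which shows that the constant 2 is optimal without lookahead (Theorems 4.1 and 4.2). Our main result treats any stationary Markov draft and any stationary Markov target with mixing time $B$. One coupling is within a factor $92B$ of maximal on all blocks of length at least two, for every vocabulary and horizon (Theorem 5.1). The order $B$ is optimal (Proposition 5.2). Lookahead is essential here: without it, the factor can grow linearly with the vocabulary even when $B$ is bounded (Theorem 5.3).

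## 1 Introduction

A draft–verify algorithm turns a draft $Y\sim P$ into an exact sample $X\sim Q$ while keeping as much of the draft as it can [2, 3]. On any block $I$ of consecutive positions, every coupling satisfies

$$\mathbb P\{X_I\ne Y_I\}\ \ge\ \mathrm{TV}(P_I,Q_I). \tag{1.1}$$

The paper [1] studies two ways of meeting such a bound. Standard speculative decoding (SD) couples each token maximally, and longest-prefix verification couples each prefix maximally.

Neither prescription serves all blocks. Take i.i.d. tokens and the temperature-scaled draft $p\propto q^\tau$ of [1]. SD alters a block of length $K\approx1/|\tau-1|$ with constant probability, although the right side of (1.1) is $O(K^{-1/2})$. Prefix-maximality, for its part, gives no upper bound on the changes after the first disagreement. This suggests the question we answer:

> Is there one coupling for which (1.1) is tight up to a constant factor on all blocks at once?

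Such a coupling must make nearly the fewest possible changes, and it must also cluster them at every scale. For dependent tokens it must rejoin the draft after each change, which makes the Markov stability condition of [1, Theorem 5.3] a natural hypothesis.

**Contributions.** (i) *Token level.* We find an unbiased token-level verifier that is exactly optimal on all blocks simultaneously (Theorem 3.1). It answers the question for independent tokens (Theorem 3.2). The factor cannot be 1, and blocks cannot be replaced by arbitrary sets (Proposition 3.3). (ii) *Temperature.* We bound and then compute this verifier's sensitivity to temperature (Theorems 4.1 and 4.2). (iii) *Markov targets.* We show that the best worst-case factor is of the order of the target's mixing time, and that achieving it requires lookahead (Theorem 5.1, Proposition 5.2, Theorem 5.3).

**Notation.** The vocabulary $\mathcal V$ is finite and $T$ is the horizon. A *block* is a set of consecutive positions, and $P_I$ is the marginal of $P$ on $I$. We write $f(I)=\mathbb P\{X_I\ne Y_I\}$ for the probability that $I$ is altered. For a measure $\mu$ and a function $g$, put $\mu(g)=\sum_x\mu(x)g(x)$.

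## 2 Preliminaries: verifiers, recycling, and a maximal inequality

A *single-draft verifier* is any coupling of $Y\sim P$ and $X\sim Q$. It is *online* if each $X_n$ is a function of the draft up to position $n$ and of randomness independent of the draft.

A *token-level verifier* receives at step $n$ a proposal $Y_n$ whose law, given everything that has happened so far, is $p_n(\cdot\mid X_{1:n-1})$. It then outputs $X_n$. It may keep memory, and it is *unbiased* if $X\sim Q$. When $P$ is a product measure, unbiased token-level verifiers and online single-draft verifiers coincide.

The first lemma keeps a point under the graph of a changing distribution and moves it only when forced to. This device is known (see [9] and especially [10]). We need a version in which the consecutive couplings are prescribed.

**Lemma 2.1 (Recycling).** *Let $\mu_0,\dots,\mu_T$ be distributions on a finite set, and let $\kappa_k$ be a maximal coupling of $\mu_k$ and $\mu_{k+1}$. There are random variables $Z^0,\dots,Z^T$ with $(Z^k,Z^{k+1})\sim\kappa_k$ and*

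$$\mathbb P\{Z^i=\dots=Z^j=z\}=\min_{i\le k\le j}\mu_k(z)\qquad\text{for all } i\le j \text{ and all } z.$$

*Proof.* Let $S_k=\{(z,h):0<h\le\mu_k(z)\}$, and take $(Z^0,H^0)$ uniform on $S_0$. If the current point $(Z^k,H^k)=(z,h)$ lies in $S_{k+1}$, keep it. Otherwise choose $z'\ne z$ with probability proportional to $\kappa_k(z,z')$, and choose a new height uniformly in $(\mu_k(z'),\mu_{k+1}(z')]$.

The off-diagonal row and column sums of $\kappa_k$ are $(\mu_k-\mu_{k+1})_+$ and $(\mu_{k+1}-\mu_k)_+$. So the new point is uniform on $S_{k+1}$, and $(Z^k,Z^{k+1})\sim\kappa_k$. The event in the statement is $\{Z^i=z,\ H^i\le\min_{i\le k\le j}\mu_k(z)\}$. □

The second lemma is a multiplicative form of Ottaviani's inequality.

**Lemma 2.2 (Maximal inequality).** *Let $L_0,\dots,L_n\ge0$ be adapted to a filtration $(\mathcal F_k)$, and let an adapted rule mark some of the times. Suppose that at each marked time $k$ we have $L_n=L_kL'_k$ with $\mathbb E[(L'_k-1)_+\mid\mathcal F_k]\le s$. Let $L_*$ be the minimum of $1$ and the marked values $L_k$. Then*

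$$1-\mathbb E L_*\le 2s+2\,\mathbb E(1-L_n)_+.$$

*Proof.* Put $c=1+2s$ and fix $u<1$. At the first marked time $k$ with $L_k\le u$, Markov's inequality gives $\mathbb P\{L'_k\le c\mid\mathcal F_k\}\ge\frac12$. Hence $\mathbb P\{L_*\le u\}\le2\,\mathbb P\{L_n\le cu\}$, and

$$1-\mathbb EL_*=\int_0^1\mathbb P\{L_*\le u\}\,du\le\Big(1-\frac1c\Big)+2\int_0^{1/c}\mathbb P\{L_n\le cu\}\,du\le2s+2\,\mathbb E(1-L_n)_+.\qquad\square$$

## 3 Token-level optimality on every block

### 3.1 The recycled verifier

Draw $U_0$ uniformly from $(0,1]$. At step $n$, write $p,q$ for the conditionals at the current output prefix. The *recycled verifier* acts as follows.

- If $U_{n-1}\le q(Y_n)/p(Y_n)$, it outputs $X_n=Y_n$ and sets $U_n=U_{n-1}\,p(Y_n)/q(Y_n)$.
- Otherwise it draws $X_n$ from the normalized residual $(q-p)_+$, and draws $U_n$ uniformly from $(p(X_n)/q(X_n),1]$.

This is SD with one uniform variable carried along, in the manner of Neal's Metropolis update [9].

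For a block $I=\{i+1,\dots,i+K\}$ and a prefix $x\in\mathcal V^i$, define

$$a_I(x)=\sum_{w\in\mathcal V^K}\ \min_{0\le k\le K}Q(w_{1:k}\mid x)\,P(w_{k+1:K}\mid xw_{1:k})=\mathbb E_{w\sim P(\cdot\mid x)}\Big[\min_{0\le k\le K}L_k(w)\Big], \tag{3.1}$$

where $L_k(w)=Q(w_{1:k}\mid x)/P(w_{1:k}\mid x)$ and $L_0=1$.

**Theorem 3.1 (Simultaneous optimality of the recycled verifier).** *Let $P$ and $Q$ be arbitrary autoregressive laws. Every unbiased token-level verifier satisfies*

$$\mathbb P\{X_I=Y_I\mid X_{1:i}=x\}\le a_I(x)$$

*for every block $I$ and every prefix with $Q(x)>0$. The recycled verifier is unbiased and attains equality for all $I$ and $x$ at once.*

*Consequently, if $\ell_1,\ell_2,\dots$ are the lengths of the maximal runs of accepted tokens, it maximizes $\mathbb E\sum_j\varphi(\ell_j)$ for every increasing convex $\varphi$ with $\varphi(0)=0$.*

*Proof.* **Step 1 (Upper bound).** Fix $w$ and $k$. By unbiasedness, the first $k$ proposals and outputs in $I$ both equal $w_{1:k}$ with probability at most $Q(w_{1:k}\mid x)$. Each later step $l$ continues the agreement along $w$ with conditional probability at most $p_{i+l}(w_l\mid xw_{1:l-1})$. So $\mathbb P\{X_I=Y_I=w\mid x\}$ is at most the $k$-th term of the minimum in (3.1). Minimize over $k$ and sum over $w$.

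**Step 2 (Unbiasedness).** Suppose that $U_{n-1}$ is uniform and independent of $X_{1:n-1}$, and condition on that prefix. Acceptance gives $(X_n,U_n)$ the density $q(v)\mathbf 1\{u\le p(v)/q(v)\}$ at $(v,u)\in\mathcal V\times(0,1]$. Rejection has probability $\mathrm{TV}(p,q)$ and contributes the density $q(v)\mathbf 1\{u>p(v)/q(v)\}$. The sum is $q(v)$. By induction, $X\sim Q$ and each $U_n$ is uniform and independent of $X_{1:n}$.

**Step 3 (Attainment).** A rejection always gives $X_n\ne Y_n$. After accepting $w_{1:k}$ in $I$, the verifier holds $U_{i+k}=U_i/L_k(w)$. So it accepts all of $w$ exactly when $U_i\le\min_kL_k(w)$. By Step 2, the total probability of this is $a_I(x)$.

**Step 4 (Runs).** Write $\varphi(\ell)=\sum_{K\ge1}c_K(\ell-K+1)_+$ with $c_K\ge0$. The sum $\sum_j(\ell_j-K+1)_+$ counts the unaltered blocks of length $K$, and the recycled verifier maximizes its expectation for every $K$. □

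The case $K=1$ shows that recycling keeps the optimal mean number of rejections [4] and changes only where they fall. For two i.i.d. tokens with $p=(\frac12,\frac12)$ and $q=(\frac34,\frac14)$, the probability of no rejection rises from $9/16$ to $10/16$. So the increasing-order optimality of SD in [1, Theorem 3.1] does not extend to verifiers with memory. The dynamic program there requires each output to have law $q_n$ even after conditioning on the earlier rejections.

### 3.2 Independent tokens: a constant factor against all couplings

**Theorem 3.2 (Near-maximality for product laws).** *If $P$ and $Q$ are product measures, the recycled verifier is maximal on every single position and satisfies $f(I)\le4\,\mathrm{TV}(P_I,Q_I)$ on every block. If both laws are i.i.d., then $f(I)\le2\,\mathrm{TV}(P_I,Q_I)$.*

*Proof.* By Theorem 3.1, $f(I)=1-\mathbb E_P\min_kL_k$, which is the TV distance when $|I|=1$. Put $t=\mathrm{TV}(P_I,Q_I)=\mathbb E_P(1-L_K)_+$. The likelihood ratio $L'_k$ of the last $K-k$ positions is independent of the first $k$, and $\mathbb E_P(L'_k-1)_+\le t$. Lemma 2.2, with all times marked, gives $f(I)\le4t$.

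For i.i.d. laws we adapt the idea behind Klass's prophet inequality [11]. Let $f_k$ and $t_k$ be the alteration probability and TV distance for blocks of length $k$, with $f_0=0$. Let $U$ be an independent uniform variable. The first $k$ with $L_k<U$ has distribution function $f_k$, and $t_K=\mathbb P\{L_K<U\}$. Therefore

$$t_K\ge\sum_{k=1}^K(f_k-f_{k-1})\,\alpha_{K-k},\qquad\alpha_l=p^{\otimes l}\{q^{\otimes l}\le p^{\otimes l}\}.$$

Reversing $w$ in (3.1) shows that $f_k$ is symmetric in $p$ and $q$. So the same inequality holds with $\alpha'_l=q^{\otimes l}\{p^{\otimes l}\le q^{\otimes l}\}$ in place of $\alpha_l$. Since $\alpha_l\ge q^{\otimes l}\{q^{\otimes l}\le p^{\otimes l}\}$, we have $\alpha_l+\alpha'_l\ge1$. Adding the two inequalities gives $2t_K\ge f_K$. □

**Proposition 3.3 (Two limits on simultaneous maximality).** *Even for i.i.d. binary tokens and arbitrary couplings: (a) no factor below $5/4$ can be guaranteed on all blocks; (b) no finite factor can be guaranteed on all sets of positions.*

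*Proof.* Take $p=(\frac12+\epsilon,\frac12-\epsilon)$ and $q=(\frac12-\epsilon,\frac12+\epsilon)$. Then $t_1=t_2=2\epsilon$ and $t_3=3\epsilon-4\epsilon^3$.

(a) By inclusion–exclusion, every coupling satisfies

$$f(\{1,2\})+f(\{2,3\})\ge f(\{1,2,3\})+f(\{2\})\ge5\epsilon-4\epsilon^3.$$

So one of the two pairs has ratio at least $5/4-\epsilon^2$.

(b) By the law of large numbers, as $T\to\infty$ every coupling alters at least $\epsilon T$ positions with probability $1-o(1)$. A set $S$ formed by $\lceil1/\epsilon\rceil$ independent uniform positions therefore has $\mathbb Ef(S)\ge1-1/e-o(1)$. Pinsker's inequality gives $\mathrm{TV}(P_S,Q_S)=O(\sqrt\epsilon)$ for every such $S$. □

Thus a verifier that stores one number competes, on each block, with a coupling designed for that block alone. The guarantee relies on the positions being consecutive.

## 4 Temperature sensitivity: a uniform law and an exact profile

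### 4.1 A square-root law on every block

**Theorem 4.1 (Uniform block sensitivity).** *Let each conditional $q_n$ of an autoregressive target have at most $m$ points in its support, and let $p_n\propto q_n^\tau$ with $\tau>0$. On every block of length $K$, the recycled verifier satisfies*

$$f(I)\le\tfrac52\,(\log m+\sqrt2)\,|\log\tau|\,\sqrt K.$$

*Proof.* Fix a conditional $q$ and put $q_\theta\propto q^\theta$. Under $q_\theta$, the variable $-\log q_\theta$ exceeds $\log m+y$ with probability at most $e^{-y}$. Its $L^2$ norm is therefore at most $\log m+\sqrt2$, and

$$\big\|\partial_\theta\sqrt{q_\theta}\big\|_2=\frac{1}{2\theta}\sqrt{\mathrm{Var}_{q_\theta}(\log q_\theta)}\le\frac{\log m+\sqrt2}{2\theta}.$$

Integrating gives $\|\sqrt{p_n}-\sqrt{q_n}\|_2\le h:=\frac12(\log m+\sqrt2)|\log\tau|$ at every prefix.

Under $P(\cdot\mid x)$, take the Doob decomposition $\sqrt{L_k}=1+M_k-A_k$. The $k$-th increment of $\sqrt L$ has conditional mean in $[-\frac12h^2\sqrt{L_{k-1}},\,0]$ and conditional second moment at most $h^2L_{k-1}$. Hence $A$ is increasing, $\mathbb EA_K\le Kh^2/2$, and $\mathbb EM_K^2\le Kh^2$. Doob's inequality gives

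$$1-a_I(x)\le2\,\mathbb E\big[1-\min_k\sqrt{L_k}\big]\le2\,\mathbb E\max_k|M_k|+2\,\mathbb EA_K\le4h\sqrt K+Kh^2.$$

The left side is at most 1, so it is at most $5h\sqrt K$. □

Each token is still rejected at the linear rate found in [1, Theorem 4.1]. Yet any given block of length $o(|\tau-1|^{-2})$, anywhere in the output, is unaltered with probability tending to one.

### 4.2 The limiting profile and the constant 2

**Theorem 4.2 (Exact profile).** *Let the target be i.i.d. with $v=\mathrm{Var}_q(\log q)>0$, and let $p\propto q^\tau$. Suppose $\tau\to1$ and $|\tau-1|\sqrt{vK}\to s\in(0,\infty)$. Write $\Phi$ for the standard normal distribution function. On blocks of length $K$, we have $\mathrm{TV}(P_I,Q_I)\to2\Phi(s/2)-1$, and the recycled verifier satisfies*

$$f(I)\to2\Phi(s/2)-1+s\,\Phi'(s/2)-\tfrac{s^2}{2}\,\Phi(-s/2).$$

*The constant 2 in Theorem 3.2 is therefore the best possible for online verifiers.*

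*Proof.* Under $p$, the variable $\log(q/p)$ is $O(|\tau-1|)$. Its variance is $(1+o(1))(\tau-1)^2v$ and its mean is $-(\frac12+o(1))(\tau-1)^2v$. By Donsker's theorem for triangular arrays, $\log L_{\lfloor Ku\rfloor}$ converges on $[0,1]$ to $S_u=sW_u-s^2u/2$, where $W$ is a standard Brownian motion.

Both quantities are expectations of bounded continuous functionals of this path. The TV distance tends to $\mathbb E(1-e^{S_1})_+=2\Phi(s/2)-1$. By the Brownian first-passage formula,

$$f(I)\to\int_0^\infty e^{-y}\,\mathbb P\{\min_{u\le1}S_u\le-y\}\,dy=\int_0^\infty\Big[e^{-y}\,\Phi\Big(\frac s2-\frac ys\Big)+\Phi\Big(-\frac s2-\frac ys\Big)\Big]dy.$$

The first term integrates to $\mathbb E(1-e^{S_1})_+$, and the second to $s\Phi'(s/2)-\frac{s^2}2\Phi(-s/2)$. As $s\to0$ both are asymptotic to $s/\sqrt{2\pi}$, so the ratio of the two limits in the theorem tends to 2. By Theorem 3.1, no online verifier has a smaller $f(I)$. □

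In the same limit, standard SD alters the block with probability $1-(1-\mathrm{TV}(p,q))^K\to1$.

## 5 Blockwise verification for Markov targets: construction, sharpness, and lookahead

### 5.1 One coupling for all blocks

Positions now run from $0$ to $T\ge1$. Let $P$ and $Q$ be stationary Markov chains with kernels $p,q$ and stationary laws $\pi_P,\pi_Q$. Assume that, for an integer $B\ge1$,

$$\mathrm{TV}\big(q^B(x,\cdot),\,q^B(x',\cdot)\big)\le\tfrac16\qquad\text{for all }x,x'. \tag{5.1}$$

Here $q^B$ is the $B$-step kernel. Under the condition $\mathrm{TV}(q(x,\cdot),q(x',\cdot))\le\gamma<1$ of [1], one may take $B=\lceil2/(1-\gamma)\rceil$. No mixing is required of the draft. Put $\Delta_n=\mathrm{TV}(P_{[0,n]},Q_{[0,n]})$.

**Theorem 5.1 (Near-maximality for Markov laws).** *There is a coupling of $P$ and $Q$ such that every block $I$ satisfies*

$$f(I)\le12\,\mathrm{TV}(P_I,Q_I)+80B\Delta_1.$$

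*In particular, $f(I)\le92B\,\mathrm{TV}(P_I,Q_I)$ whenever $|I|\ge2$.*

*Proof.* We pass from $Q$ to $P$ through hybrid laws that switch kernels only at well-chosen states. We couple consecutive hybrids by local modifications and join these couplings with Lemma 2.1.

For a word $w$, let $P_x(w)$ and $Q_x(w)$ be the probabilities that the chains started at $x$ continue with $w$. Let $t_n(x)$ be the TV distance between $P_x$ and $Q_x$ on words of length $n$. The triangle inequality and data processing give

$$\pi_P(t_n)\le2\Delta_n,\qquad\pi_Q(t_n)\le2\Delta_n,\qquad t_b\le t_{a+b}\le t_a+q^at_b. \tag{5.2}$$

For the first two bounds, change one initial law at cost $\mathrm{TV}(\pi_P,\pi_Q)\le\Delta_n$. For the last, pass through the law that takes $a$ steps of $q$ and then $b$ steps of $p$. It follows that $\pi_Q(t_B)\le B\,\pi_Q(t_1)\le2B\Delta_1$.

**Step 1 (States that are good at every scale).** We find a set $G\subseteq\mathcal V$ such that

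$$t_n(x)\le s_n:=12B\Delta_1+\tfrac{12}5\Delta_n\quad(x\in G,\ n\ge0),\qquad q^B(x,G)\ge\tfrac12\quad(x\in\mathcal V). \tag{5.3}$$

Let $R(x,y)=(q^B(x,y)-\pi_Q(y))_+$. By (5.1), its row sums are at most $1/6$. By (5.2),

$$t_n\le t_B+q^Bt_n\le t_B+\pi_Q(t_n)+Rt_n.$$

Iterating gives $t_n\le g+\frac65\pi_Q(t_n)$, where $g=\sum_{k\ge0}R^kt_B$ does not depend on $n$. Set $G=\{g\le6\,\pi_Q(t_B)\}$. The first part of (5.3) follows.

Now let $\nu=\pi_Q-\pi_QR$. Since $0\le R\le q^B$, we have $0\le\nu\le\pi_Q$. The mass of $\nu$ is at least $5/6$, and $\nu(g)=\pi_Q(g-Rg)=\pi_Q(t_B)$. Markov's inequality gives $\nu(G^c)\le1/6$, so $\pi_Q(G)\ge2/3$. With (5.1), this gives the second part of (5.3).

Let $\zeta\ge0$ be the hitting time of $G$. By (5.3), its mean under $q$ is at most $2B$ from every starting state.

**Step 2 (Hybrids and moves).** The *checkpoints* of a path $z$ are the times $0$ and $T$ and all times $l$ with $z_l\in G$. Let $\sigma_k$ be the first checkpoint at or after $k$, and define the probability law

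$$\mu_k(z)=\pi_P(z_0)\prod_{1\le l\le\sigma_k}p(z_{l-1},z_l)\prod_{\sigma_k<l\le T}q(z_{l-1},z_l).$$

Then $\mu_T=P$ and $\mathrm{TV}(\mu_0,Q)\le\Delta_1$.

We define a coupling $\kappa_k$ of $\mu_k$ and $\mu_{k+1}$, called *move $k$*. Both paths receive the same prefix $z_{0:k}$, drawn from $P$. If $k$ is not a checkpoint, their conditional laws agree and we make the paths equal.

Otherwise put $x=z_k$. The *segment* of a path is its word from time $k+1$ through its next checkpoint. The possible segments form a prefix-free set. The segments $e,e'$ of the two paths have laws $Q_x,P_x$, and after its segment each path follows $q$. Couple the segments by a maximal agreement coupling [6], so that for every prefix $w$ of a possible segment,

$$\mathbb P\{e\text{ and }e'\text{ both begin with }w\}=\min\{P_x(w),Q_x(w)\}. \tag{5.4}$$

To construct it, go through the tree of prefixes from the leaves to the root. At each node, match as much as possible of the unmatched mass below that node.

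If $e=e'$, continue the paths identically. If $e\ne e'$, say that the move *fires*, and put $\rho_k=k+\max(|e|,|e'|)$. Extend the shorter path by $q$ up to time $\rho_k$. From then on, couple the endpoints of successive $B$-step transitions maximally, fill in the intermediate states, and keep the paths together once the endpoints meet. By (5.1), the conditional probability that they differ at some time $\ge\rho_k+r$ is at most $6^{-\lfloor r/B\rfloor}$.

Applying (5.4) to complete segments gives $\kappa_k(z,z)=\min\{\mu_k(z),\mu_{k+1}(z)\}$, so $\kappa_k$ is maximal. Lemma 2.1 now supplies random paths $Z^0,\dots,Z^T$. Put $Y=Z^T$, and couple $X\sim Q$ maximally to $Z^0$. This coupling does not depend on the block.

**Step 3 (Few moves straddle a given time).** Let $E_l$ be the event that some move $k<l$ fires, has $\rho_k\ge l$, and changes a position in $[0,l]$. We claim that

$$\mathbb P(E_l)\le12B\Delta_1\quad(l\le T),\qquad\sum_{k<l}\mathbb P\{\text{move }k\text{ fires},\ \rho_k=l\}\le4\Delta_1\quad(l<T). \tag{5.5}$$

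In either event, there is a word $w\in(G^c)^{l-k-1}\times\mathcal V$ with which exactly one of the two segments begins. In the second event we may also require its last letter to lie in $G$. By (5.4), the conditional probability for a given $w$ is $|P_x(w)-Q_x(w)|$. With $w_0=x$, telescoping gives

$$|P_x(w)-Q_x(w)|\le\sum_{a=1}^{l-k}P_x(w_{1:a-1})\,|p-q|(w_{a-1},w_a)\,Q_{w_a}(w_{a+1:l-k}).$$

Multiply by $P(z_{0:k})$, and sum over $k$, over prefixes for which $k$ is a checkpoint, and over $w$. Group the terms by $r=l-k-a$. A path up to time $l-r-1$ determines $k$ as its last checkpoint. So each such path occurs once, with its $P$-weight, and its last letter has law $\pi_P$.

Put $\beta(y)=\sum_x\pi_P(x)|p-q|(x,y)$, whose total mass is $2\pi_P(t_1)\le4\Delta_1$. The two quantities in (5.5) are then at most

$$\sum_y\beta(y)\sum_{r\ge0}Q_y\{\zeta\ge r\}\le4\Delta_1(1+2B)\qquad\text{and}\qquad\sum_y\beta(y)\sum_{r\ge0}Q_y\{\zeta=r\}\le4\Delta_1.$$

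This proves (5.5).

**Step 4 (Moves that start before the block).** Fix $I=[i,j]$ and put $n=j-i$. Move $k$ changes only positions after $k$. So if $Z^0_I\ne Z^T_I$, some move $k<j$ changes a position of $I$. Suppose first that a move $k<i$ does so. There are three cases.

(a) *The move has $\rho_k<i$.* By (5.5) and Step 2, the total probability is at most $4\Delta_1\sum_{r\ge1}6^{-\lfloor r/B\rfloor}\le5B\Delta_1$.

(b) *The move has $\rho_k\ge i$ and changes a position in $[0,i]$.* Then $E_i$ occurs.

(c) *The move changes nothing in $[0,i]$.* Then both segments begin with the same word $w\in(G^c)^{i-k}$, and their truncations at time $j$ differ. Let $y$ be the last letter of $w$. Let $w'$ range over continuations stopped on entering $G$ or after $n$ letters. By (5.4), the conditional probability for a given $w$ is

$$(P_x\wedge Q_x)(w)-\sum_{w'}(P_x\wedge Q_x)(ww')\le(P_x\wedge Q_x)(w)\Big[1-\sum_{w'}(P_y\wedge Q_y)(w')\Big]\le P_x(w)\,t_n(y).$$

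Summing over $k$, prefixes and $w$ as in Step 3 gives at most $\pi_P(t_n)\le2\Delta_n$.

Together, the three cases have probability at most $17B\Delta_1+2\Delta_n$.

**Step 5 (Moves that start inside the block).** Suppose that a move with index in $[i,j)$ changes a position of $I$. Let $k$ be the first index $\ge i$ whose move fires, so that $Z^k=Z^i$. Let $k^*(z)$ be the last checkpoint of $z$ in $I$, with $k^*(z)=i$ if there is none. Then $k\le k^*(Z^i)$.

If $k=k^*(Z^i)$, the segment of $Z^k$ ends after $j$. Move $k$ must then change a position in $[0,j]$. Otherwise $Z^{k+1}$ would have no checkpoint in $(k,j]$, no later move of index below $j$ would fire, and none of these moves would change $I$. So $E_j$ occurs.

If $k<k^*(Z^i)$, the paths $Z^i,\dots,Z^{k^*(Z^i)}$ are not all equal. By Lemma 2.1, this has probability

$$\sum_z\Big[\mu_i(z)-\min_{i\le l\le k^*(z)}\mu_l(z)\Big]=1-\mathbb E_{\mu_i}\Lambda_*.$$

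Here $\Lambda_l=\prod_{\sigma_i<a\le l}(p/q)(z_{a-1},z_a)$ for $l\in I$, and $\Lambda_*$ is the minimum of 1 and the values $\Lambda_l$ at checkpoints $l\in I$. The identity holds because $\mu_l/\mu_i=\Lambda_{\sigma_l}$ whenever $i\le l\le\sigma_l\le j$.

Apply Lemma 2.2 to $(\Lambda_l)_{l\in I}$, marking the checkpoints other than time 0. Omitting time 0 is harmless, since $\Lambda_0=1$. At a marked time $l$, either $z_l\in G$ or $l=j=T$, and the path follows $q$ from $l$ on. By (5.3), the hypothesis of the lemma holds with $s=s_n$. Moreover,

$$\mathbb E_{\mu_i}(1-\Lambda_j)_+=\mathbb E_{\mu_i}\big[t_{j-\sigma_i}(z_{\sigma_i});\ \sigma_i\le j\big]\le s_n.$$

For $i\ge1$ this follows from (5.3), and for $i=0$ from $\pi_P(t_n)\le2\Delta_n$. Hence $1-\mathbb E_{\mu_i}\Lambda_*\le4s_n$, and this step contributes at most $12B\Delta_1+4s_n$.

**Step 6 (Total).** Adding the probability that $X\ne Z^0$,

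$$f(I)\le\Delta_1+(17B\Delta_1+2\Delta_n)+(12B\Delta_1+4s_n)\le12\Delta_n+80B\Delta_1.$$

The last assertion follows because $\Delta_1\le\Delta_n$ for $n\ge1$. □

The mixing time enters only through an additive term that does not grow with the block. On blocks whose TV distance exceeds $B\Delta_1$, the factor is an absolute constant. Applied to the chain of length-$W$ contexts, the theorem also covers models of order $W$, on all blocks longer than $W$.

### 5.2 The dependence on mixing is sharp

**Proposition 5.2 (Mixing-time lower bound).** *For each $\gamma\in(0,1)$ there is a binary stationary Markov pair, whose target has one-step coefficient $\gamma$, with the following property. As $T\to\infty$, every coupling has a block of length two with*

$$f(I)\ge\frac{1-o(1)}{1-\gamma}\,\mathrm{TV}(P_I,Q_I).$$

*Proof.* Start both chains uniformly. Let the draft never change its symbol, and let the target change its symbol with probability $(1-\gamma)/2$. Every block of length two has TV distance $(1-\gamma)/2$. The draft is constant, while the frequency of each symbol in the output tends to $1/2$. So under any coupling, some position is altered with probability at least $1/2-o(1)$. □

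Since $B=\lceil2/(1-\gamma)\rceil\le3/(1-\gamma)$, the optimal worst-case factor is $\Theta(B)$. Under the condition of [1] it is $\Theta(1/(1-\gamma))$.

### 5.3 Lookahead is necessary

**Theorem 5.3 (Online lower bound).** *For every $m\ge3$ there is a stationary Markov pair on $m$ symbols, with $\gamma=1/2$, and a block $I$ on which every online single-draft verifier has*

$$f(I)\ge\big(m/16-O(1)\big)\,\mathrm{TV}(P_I,Q_I).$$

*Proof.* Put $k=m-1$, $\mathcal V=\{0,\dots,k\}$, $I=[0,k]$, $\epsilon=2^{-k}$ and $\psi(a)=1-2^a\epsilon$. Let $p(k,0)=q(k,0)=1$, and for $a<k$ let

$$p(a,a+1)=p(a,0)=\frac12,\qquad q(a,a+1)=\frac{\psi(a+1)}{2\psi(a)},\qquad q(a,0)=\frac1{2\psi(a)}.$$

Every row of $q$ gives mass at least $1/2$ to the symbol 0, so we may take $\gamma=1/2$. The stationary laws are $\pi_P(a)=2^{-a}/(2-\epsilon)$ and $\pi_Q(a)=c\,\psi(a)\pi_P(a)$, where $1\le c=1+O(k\epsilon)$.

Let $L_l=Q(Y_{0:l})/P(Y_{0:l})$, and let $N_l$ count the zeros in $Y_{1:l}$. Up to and including the first visit to $k$,

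$$L_l=c\,(1-\epsilon)^{-N_l}\,\psi(Y_l).$$

Put $A=\max_{l\le k}Y_l$. Then

$$\mathrm{TV}(P_I,Q_I)=\mathbb E(1-L_k)_+\le\mathbb P\{A=k\}+\epsilon\,\mathbb E2^{Y_k}\le2m\epsilon.$$

Because $I$ is a prefix, the argument of Step 1 of Theorem 3.1 applies to any online verifier and gives $f(I)\ge1-\mathbb E\min_lL_l$. Evaluating $L_l$ at the first visit to $A$ yields

$$f(I)\ge\epsilon\,\mathbb E2^A-O(k\epsilon).$$

Two visits to a symbol $a$ are at least $a+1$ steps apart. Looking at times $0,\dots,a$, we get $\mathbb P\{A\ge a\}\ge(a+1)\pi_P(a)\ge(a+1)2^{-a-1}$. Hence

$$\mathbb E2^A\ge\sum_{a=1}^k2^{a-1}\,\mathbb P\{A\ge a\}\ge k^2/8.$$

Comparing $f(I)\ge\epsilon k^2/8-O(k\epsilon)$ with the bound $2m\epsilon$ proves the claim. □

In this example the likelihood ratio dips during an excursion and recovers when the excursion ends. An online verifier must pay for each dip, although the dip leaves almost no trace in the TV distance of a longer block. The coupling of Theorem 5.1 looks ahead to the next checkpoint before it decides.

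## 6 Applications and design guidelines

These results concern where a draft is changed. They do not claim a reduction in the number of target calls.

- **Recycle the coin when changes are charged by the block.** Suppose that storage pages, or features computed from a sliding window, must be refreshed whenever they contain a changed token. Theorem 3.1 minimizes the expected cost among token-level verifiers for all page and window sizes at once.
- **Patch a stored draft without choosing a block size.** Theorems 3.2 and 5.1 extend by linearity to every nonnegative combination of the blocks they cover. The benchmark may be a coupling tuned to that combination.
- **Share the coin across a batch.** Interleaving independent streams gives one autoregressive law. The outputs remain independent and exact. In the setting of Theorem 4.1, the chance that any stream rejects at a given step grows at most as the square root of the batch size.
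- **Allow lookahead for dependent drafts.** It gains at most a factor 4 for independent tokens, but it can gain a factor of order $m$ for Markov ones (Theorems 5.1 and 5.3).

## 7 Related Work

**Speculative decoding and block verification.** The token rule is due to [2, 3], and its optimality in mean is proved in [4]. The question studied here comes from setting the token, temperature, prefix and Markov results of [1] side by side. Block verification [5] accepts a full draft with probability given by (3.1) with the two laws exchanged. For i.i.d. tokens the two expressions agree. In that case the recycled verifier matches on every block, without lookahead, the full-acceptance probability of block verification.

**Simultaneous maximal couplings.** Exact maximality is possible on all prefixes [6] and on all tails [7]. Both families are nested. It can already fail for a pair together with its two coordinates [8]. Stepwise maximal couplings of contracting chains, as in [12], control the number of changes, and so give bounds linear in the block length. The constant-factor results of [13, 14] concern many distributions at once, whereas ours concern many overlapping blocks of two distributions. The TV distance between product measures is studied in [15]. We know of no earlier coupling shown to be near-maximal on all blocks, for either product or Markov laws.

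**Recycling and clustering.** Neal [9] retains and rescales the Metropolis uniform variable in order to cluster rejections. Our acceptance update is his rescaling. LoopDive [10] carries a height across successive depth checks and obtains the agreement formula of Lemma 2.1. Our use of that formula rests on the checkpoint hybrids and the set $G$. Clustered discrepancies also occur in the Pitman transform of Brownian motion with drift [16] and in multi-type exclusion processes [17], which suggested that the question might have a positive answer. The additive analogue of the constant 2 is Klass's inequality [11].

## 8 Conclusion

One coupling can be order-optimal on every block. For independent tokens it suffices to recycle the verifier's uniform variable. For stationary Markov laws the optimal worst-case factor is of the order of the target's mixing time, and reaching it requires lookahead. Two questions remain open. For i.i.d. tokens and unrestricted couplings, we know only that the best constant lies between $5/4$ and $2$. We have also not studied how cheaply the coupling of Theorem 5.1 can be sampled.
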